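\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{mathpazo}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\dist}{\mathsf{dist}}
\newcommand{\sw}{\mathsf{sw}}
\newcommand{\opt}{\mathsf{opt}}
\DeclareMathOperator{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{\bf A Short Proof of the Distortion Bounds\\ for Threshold Approval Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the problem of matching $n$ agents with unit-sum utilities to $n$ items when each agent reveals only how her utilities compare with $t$ fixed, common thresholds. Latifian and Voudouris proved that the best possible distortion is $\Theta(n^{1/t})$ for deterministic mechanisms and $\Theta(n^{1/(t+1)})$ for mechanisms that randomize over matchings. We give a short, self-contained proof of this theorem, with absolute constants, for all $n\ge 2$ and $t\ge 1$. The new part is the lower bound. It rests on one construction, in which every agent hides half of her utility in one of several equal blocks of items. For the upper bounds we adapt a recent argument for multiwinner voting. The same argument, with one more lemma, gives distortion $O(T^{1/t})$ and $O(T^{1/(t+1)})$ for unit-sum utilities when agents have capacities and items have supplies, where $T$ is the larger of the total capacity and the total supply. In that setting we place no restriction on running time.
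\end{abstract}

\section{Introduction}\label{sec:intro}
A reviewer who bids on papers does not write down a number for each of them. She sorts them into a few classes, from those she would most like to read to those she would rather avoid. \emph{Threshold approvals} model this kind of input: a mechanism announces $t$ utility thresholds, and each agent says, for each item, between which two thresholds her utility lies.

A mechanism that sees only these reports may miss the assignment with the highest \emph{social welfare}, that is, total utility. The worst-case factor that it loses is its \emph{distortion}. \citet{LV24} determined how the best possible distortion in one-sided matching depends on $t$. Their theorem says that, up to constant factors, randomization is worth one additional threshold. Our aim is a proof that is short and makes this exchange rate visible.

\subsection{Our Contribution}
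Let $D_{\rm det}$ and $D_{\rm rand}$ be the best possible distortion of deterministic and randomized mechanisms that use $t\ge1$ fixed thresholds to match $n\ge2$ agents with unit-sum utilities to $n$ items. We prove the theorem of \citet{LV24} in the form
\[
\tfrac16\, n^{1/t}\le D_{\rm det}\le 4\,n^{1/t},
\qquad
\tfrac16\, n^{1/(t+1)}\le D_{\rm rand}\le 2\,n^{1/(t+1)}.
\]
No outside result is used.

The lower bounds (Section~\ref{sec:lower}) are the main simplification. The original proof\footnote{Lemma numbers and all comparisons refer to the arXiv version of \citet{LV24}.} first finds, by a greedy procedure and an induction, a matching whose pairs the mechanism rarely selects (their Lemma~3.1). It then fits an instance to the largest gap between consecutive thresholds, using three classes of items, two classes of agents and an infinitesimal perturbation (Lemma~3.2). Two further instances handle a large last threshold (Lemmas~3.3 and~3.4).

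We instead fix a geometric sequence of intervals \emph{before} looking at the thresholds, and pick an interval that contains none of them. The endpoints are chosen so that an agent can place exactly half of her utility at each endpoint. The resulting instance is symmetric, every matching has average welfare exactly $1$, and the optimal welfare can be read off. This one construction replaces Lemmas~3.1, 3.2 and~3.4. We keep the easy observation behind Lemma~3.3: a deterministic mechanism has to spend one threshold below $1/(n-1)$, where it is of no use against the construction. This explains the difference between the exponents.

For the upper bounds (Section~\ref{sec:upper}) we use the original mechanisms. The analysis needs neither the greedy matching lemma of the original proof (Lemma~4.3) nor its case distinctions. We claim no new idea here, since \citet{LNV26} use the same calculation for multiwinner voting.

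Finally, Section~\ref{sec:general} covers the extension to capacities and supplies. When the total capacity and the total supply are both of order $T$, \citet{LV24} give bounds $O(c\cdot T^{1/t})$ and $O(c\cdot T^{1/(t+1)})$, where $c\ge 1$ depends on the largest capacity or on the ratio of items to agents. A different random allocation lets us drop both the factor $c$ and the assumption that the two totals are comparable. These are bounds on distortion only, and we do not address computation in that section.

\subsection{Related Work}
Distortion was introduced by \citet{PR06}; see \citet{survey} for a survey. In one-sided matching, \citet{FFZ14} studied ordinal mechanisms, \citet{ABFV22} added value queries, and \citet{MML21} added binary threshold queries. The last two papers already round utilities to a geometric scale.

Apart from \citet{LV24}, the closest work is that of \citet{LNV26} on electing a committee from threshold approvals. Our Theorems~\ref{thm:det-upper} and~\ref{thm:rand-upper} follow the proofs of their Theorems~3.6 and~3.7. Their lower bounds, like the original ones for matching, distinguish a large last threshold from a large gap, and treat randomized rules by locating candidates that are selected with small probability.

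The tools behind our constructions are familiar. Averaging over indistinguishable instances is the easy direction of the principle of \citet{Yao77}. Hidden favorite items are common in distortion lower bounds, and \citet{AFV26} give each agent a random special block of items in a lower bound for value queries. The allocation in Section~\ref{sec:general} combines a random shift, as in systematic sampling \citep{Madow49}, with the device of splitting an overfull bin into one item and the rest, known from the generalized assignment problem \citep{ST93,CK05}.

\section{The One-Sided Matching Problem}\label{sec:prelim}
There are $n\ge2$ agents, indexed by $[n]=\{1,\dots,n\}$, and $n$ items. A \emph{utility profile} $u$ gives each agent $i$ a utility $u_i(a)\ge0$ for each item $a$, with $\sum_a u_i(a)=1$. A \emph{matching} $A$ is a bijection from the agents to the items. We write
\[
\sw(A,u)=\sum_{i} u_i(A(i))
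\qquad\text{and}\qquad
\opt(u)=\max_A \sw(A,u).
\]
We also use $\sw(A,w)$ for weights $w$ that need not sum to $1$.

\paragraph{Elicitation method.}
Given $t\ge1$ thresholds $1\ge\tau_1>\dots>\tau_t\ge0$, and with $\tau_0=1$, agent $i$ reports the \emph{approval sets}
\[
S_{i,k}=\{a:\ \tau_k<u_i(a)\le\tau_{k-1}\},\qquad k\in[t].
\]
Together these form the \emph{input profile} $\mathbf S(u)$. The report on an item depends only on which thresholds its utility exceeds. Hence two utilities $x<y$ are reported in the same way whenever the interval $[x,y)$ contains no threshold.

\paragraph{Mechanisms and distortion.}
A \emph{mechanism} $f$ fixes its thresholds, which may depend on $n$ and $t$, and maps each input profile to a probability distribution over matchings. It is \emph{deterministic} if this distribution is always a single matching. Its \emph{distortion} is
\[
\dist(f)=\sup_u \frac{\opt(u)}{\E_{A\sim f(\mathbf S(u))}[\sw(A,u)]}\ \ge 1 .
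\]
The numerator is always positive, and the ratio is infinite if the denominator is $0$.

\section{Lower Bounds}\label{sec:lower}
Both lower bounds come from the following lemma, which applies to all mechanisms, randomized or not.

\begin{lemma}\label{lem:blocks}
Let $r\ge1$ be an integer. If fewer than $r$ thresholds of a mechanism $f$ are at least $1/(n-1)$, then $\dist(f)\ge n^{1/r}/6$.
\end{lemma}

\begin{proof}
Let $d=\lfloor (n/3)^{1/r}\rfloor$. Since $d+1\ge n^{1/r}/3$, it suffices to show that $\dist(f)\ge(d+1)/2$. We may therefore assume $d\ge2$, and then $2d^r\le n-d^r\le n-1$. The $r$ intervals
\[
\left[\frac1{2dp},\ \frac1{2p}\right),\qquad p=1,d,\dots,d^{r-1},
\]
are disjoint and lie in $[1/(n-1),1]$, so one of them contains no threshold. Fix its value of $p$.

Choose disjoint blocks $B_0,\dots,B_d$ of $p$ items each, which is possible as $(d+1)p\le 2d^r\le n$. For $s\in\{0,\dots,d\}$, let the \emph{favorite block} of agent $i$ be $B_{(i+s)\bmod(d+1)}$, and set
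\[
u^s_i(a)=
\begin{cases}
1/(2p) & \text{if $a$ is in the favorite block of $i$},\\
1/(2dp) & \text{if $a$ is in one of the other $d$ blocks},\\
0 & \text{otherwise}.
\end{cases}
\]
The utilities of each agent sum to $\frac12+\frac12=1$. Every block is the favorite of at least $\lfloor n/(d+1)\rfloor\ge p$ agents. Giving its items to $p$ of these agents yields welfare $\frac12$ per block, so $\opt(u^s)\ge(d+1)/2$ for every $s$.

The two positive utilities are reported in the same way, so $f$ receives the same input, and returns the same distribution, for every $s$. Averaged over $s$, the utility of any agent for any of the $(d+1)p$ items in the blocks is
\[
\frac1{d+1}\left(\frac1{2p}+d\cdot\frac1{2dp}\right)=\frac1{(d+1)p}.
\]
Thus every matching has average welfare exactly $1$, and so does the distribution returned by $f$. For some $s$, the expected welfare of $f$ under $u^s$ is therefore at most $1$, and $\dist(f)\ge(d+1)/2$.
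\end{proof}

It remains to count the thresholds that are at least $1/(n-1)$.

\begin{theorem}\label{thm:det-lower}
Every deterministic mechanism with $t$ thresholds has distortion at least $n^{1/t}/6$.
\end{theorem}

\begin{proof}
If $\tau_t<1/(n-1)$, apply Lemma~\ref{lem:blocks} with $r=t$. Otherwise, let $A$ be the matching returned when all approval sets are empty. Give each agent $i$ utility $0$ for $A(i)$ and $1/(n-1)$ for every other item. All approval sets are then empty and $A$ has welfare $0$, so the distortion is infinite.
\end{proof}

\begin{theorem}\label{thm:rand-lower}
Every mechanism with $t$ thresholds has distortion at least $n^{1/(t+1)}/6$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:blocks} with $r=t+1$.
\end{proof}

\section{Upper Bounds}\label{sec:upper}
We now analyze the two mechanisms of \citet{LV24}, following \citet{LNV26}.

\begin{definition}\label{def:mechanisms}
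For $\delta>1$, use the thresholds $\tau_k=\delta^{-k}$, $k\in[t]$. Let $w_i(a)=\tau_k$ if $a\in S_{i,k}$, and $w_i(a)=0$ if $a$ is in no approval set of $i$. The \emph{deterministic mechanism} $f_t$ returns a matching $A$ that maximizes $\sw(A,w)$. The \emph{randomized mechanism} $R_t$ tosses a fair coin and returns either $A$ or a uniformly random matching.
\end{definition}

A uniformly random matching gives each agent expected utility $1/n$. Its expected welfare is therefore $1$, and in particular $\opt(u)\ge1$. The only other fact we need is a bound on the rounding error, which is essentially Lemma~4.4 of \citet{LV24}.

\begin{lemma}\label{lem:rounding}
For every profile $u$, the matching $A=f_t(\mathbf S(u))$ satisfies $\opt(u)\le\delta\cdot\sw(A,u)+n\delta^{-t}$.
\end{lemma}

\begin{proof}
For all $i$ and $a$ we have $w_i(a)\le u_i(a)\le\delta w_i(a)+\delta^{-t}$. If $A^*$ is an optimal matching for $u$, then
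\[
\opt(u)-n\delta^{-t}\le\delta\cdot\sw(A^*,w)\le\delta\cdot\sw(A,w)\le\delta\cdot\sw(A,u).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:det-upper}
For $\delta=(2n)^{1/t}$, the distortion of $f_t$ is at most $2\delta\le4n^{1/t}$.
\end{theorem}

\begin{proof}
Here $n\delta^{-t}=1/2\le\opt(u)/2$, so Lemma~\ref{lem:rounding} gives $\opt(u)\le2\delta\cdot\sw(A,u)$.
\end{proof}

\begin{theorem}\label{thm:rand-upper}
For $\delta=n^{1/(t+1)}$, the distortion of $R_t$ is at most $2\delta=2n^{1/(t+1)}$.
\end{theorem}

\begin{proof}
Here $n\delta^{-t}=\delta$, so Lemma~\ref{lem:rounding} gives $\opt(u)\le\delta\,(\sw(A,u)+1)$. The expected welfare of $R_t$ is $(\sw(A,u)+1)/2$.
\end{proof}

This completes the proof of the main theorem.

\section{Generalized Setting}\label{sec:general}
Now the numbers of agents and items are arbitrary. Agent $i$ has an integer \emph{capacity} $c_i\ge1$, and item $a$ has an integer \emph{supply} $m_a\ge1$. Put
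\[
C=\sum_i c_i,\qquad T=\max\Big\{C,\ \sum_a m_a\Big\},\qquad q_{i,a}=\min\{c_i,m_a\}.
\]
For $j\in[q_{i,a}]$, agent $i$ has marginal utility $u_i(a,j)\ge0$ for her $j$-th copy of $a$. These numbers sum to $1$ for each agent, and they need not be monotone in $j$. Approval sets now consist of pairs $(a,j)$, classified by $u_i(a,j)$.

An \emph{allocation} $X$ gives an integer number $x_i(a)\ge0$ of copies of $a$ to $i$, subject to $\sum_a x_i(a)\le c_i$ and $\sum_i x_i(a)\le m_a$. Its welfare is
\[
\sw(X,u)=\sum_i\sum_a\sum_{j=1}^{x_i(a)}u_i(a,j),
\]
and $\opt$ and $\dist$ are defined as before. Any allocation can be extended to a maximal one without loss of welfare, so we do not insist on maximality.

The one new ingredient is a substitute for the uniformly random matching.

\begin{lemma}\label{lem:circle}
There is a random allocation $Y$, depending only on the capacities and supplies, such that $\E[\sw(Y,u)]=C/(2T)$ for every profile $u$.
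\end{lemma}

\begin{proof}
Take a circle with $T$ positions. Give the agents disjoint arcs, with $c_i$ positions for agent $i$. Separately, give the items disjoint arcs, with $m_a$ positions for item $a$. All arcs are read clockwise. Rotate the arcs of the items together by a uniformly random number of positions in $\{0,\dots,T-1\}$. \emph{Offer} item $a$ to agent $i$ if the first position of $a$ lies in the arc of $i$. This happens with probability $c_i/T$, and no item is offered to two agents.

Among the items offered to $i$, if there are any, call the one that starts latest in her arc her \emph{last} item. The other items offered to $i$ end before her last item starts. They thus lie inside her arc, and their total supply is at most $c_i$.

Toss an independent fair coin. On heads, each agent $i$ receives $q_{i,a}$ copies of her last item $a$. On tails, she receives $q_{i,a}$ copies of every other item $a$ offered to her. Both outcomes are allocations. Agent $i$ receives $q_{i,a}$ copies of any given item $a$ with probability $c_i/(2T)$, and none otherwise. By the unit-sum assumption her expected utility is $c_i/(2T)$, and we sum over $i$.
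\end{proof}

\begin{definition}
For $\delta>1$, use the thresholds $\tau_k=\delta^{-k}$, $k\in[t]$, and round each $u_i(a,j)$ down to $w_i(a,j)$ as in Definition~\ref{def:mechanisms}. The \emph{deterministic mechanism} $g_t$ returns an allocation $X$ that maximizes $\sw(X,w)$. The \emph{randomized mechanism} $h_t$ tosses a fair coin and returns either $X$ or the allocation $Y$ of Lemma~\ref{lem:circle}.
\end{definition}

\begin{theorem}\label{thm:general}
For $\delta=(4T)^{1/t}$, the distortion of $g_t$ is at most $2(4T)^{1/t}$. For $\delta=(2T)^{1/(t+1)}$, the distortion of $h_t$ is at most $2(2T)^{1/(t+1)}$.
\end{theorem}

\begin{proof}
The welfare of an allocation is a sum of at most $C$ marginal utilities. The proof of Lemma~\ref{lem:rounding} therefore gives
\[
\opt(u)\le\delta\cdot\sw(X,u)+C\delta^{-t}
=\delta\cdot\sw(X,u)+2T\delta^{-t}\cdot\E[\sw(Y,u)].
\]
For the first choice of $\delta$ we have $2T\delta^{-t}=1/2$. The last term is then at most $\opt(u)/2$, so $\opt(u)\le2\delta\cdot\sw(X,u)$. For the second choice we have $2T\delta^{-t}=\delta$, and the right-hand side is $2\delta$ times the expected welfare of $h_t$.
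\end{proof}

One-sided matching is a special case with $T=n$. By Section~\ref{sec:lower}, both bounds are tight up to constant factors in the worst case over capacities and supplies with a given $T$.

\section{Conclusion and Open Problems}\label{sec:conclusion}
The tight bounds for threshold approval matching come from one fact used twice: a matching chosen without useful information has average welfare $1$. This supplies the baseline in the upper bounds, and it limits any mechanism that cannot see the favorite blocks in the lower bounds. We have not optimized the constants, and it would be interesting to find their exact values. Another question is to determine the optimal distortion for each given vector of capacities and supplies, rather than in the worst case for a given $T$.

\end{document}
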